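# PIVOTING FOR SHORT ENTRIES IN INTEGER-PRESERVING LU FACTORIZATION IS NP-HARD TO APPROXIMATE WITHIN ANY SUBLINEAR FACTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of an exact LU factorization depends on the bit length of its entries, which in turn depends on the pivots. This paper shows that, unless P = NP, no polynomial-time pivoting rule for integer-preserving Gaussian elimination (IPGE) comes within a factor $o(n)$ of the best maximum bit length. Specifically, it is NP-hard to distinguish $n\times n$ matrices on which row pivoting keeps all entries to $O(1)$ bits from those on which all row and column permutations produce pivots of $\Omega(n)$ bits. The matrices are unimodular, with bounded entries and boundedly many nonzeros per row and column, so the gap matches Hadamard's bound. Linear gaps are also proved for rational arithmetic in lowest terms on dense matrices. One concerns the intermediate entries for symmetric positive definite (SPD) matrices. The other concerns the factors themselves and uses a randomized reduction with long input entries. Last, for IPGE on SPD matrices, a deterministic polynomial-time rule comes within a factor $14\sqrt n$ of the best symmetric ordering.

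**Key words.** exact LU factorization, integer-preserving Gaussian elimination, pivoting, bit length, hardness of approximation, submodular functions

**AMS subject classifications.** 15A23, 65F05, 65F50, 68Q17, 68W25

## 1. Introduction

Exact linear programming solvers certify their answers by factoring basis matrices without roundoff error [2]. Such a factorization can be computed with reduced fractions or with integer-preserving Gaussian elimination (IPGE) [4, 6]. The latter underlies the roundoff-error-free (REF) LU and Cholesky factorizations [7] and the sparse SLIP LU factorization of Lourenco, Escobedo, Moreno-Centeno, and Davis [14]. In either arithmetic, the cost is governed by the number of operations and by the length of the operands. The pivots affect both.

The first quantity is well studied. Minimizing fill-in or operation count is NP-hard [21, 16], and minimum fill-in has no polynomial-time approximation scheme unless P = NP [5]. Much less is known about the second. Lee and Saunders [12] found no evident choice of pivoting strategy for sparse IPGE. Lourenco et al. [14, section 5.2] state the choice of the best criterion as an open question, note that exact methods have no orderings of their own, and adopt the smallest available pivot. Heuristics have been compared experimentally [10, 17], and the common factors of IPGE entries have been analyzed [18]. The closest hardness result appears to be that of Shah and Urschel [19], who show that recognizing matrices with a row ordering of growth factor one is NP-complete. That result concerns magnitudes rather than lengths. To our knowledge, neither a hardness result nor a nontrivial approximation guarantee was known for bit length.

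This paper answers the worst-case form of the question. Its contributions are as follows.

- First, for IPGE it is NP-hard to distinguish an optimal length of $O(1)$ from one of $\Omega(n)$ (Theorem 3.1). This holds on sparse matrices for which *every* ordering achieves $O(n)$, and whether the column order is prescribed, as in SLIP LU, or free. Thus, unless P = NP, no efficient rule has a better approximation ratio on this class than arbitrary nonzero pivots, up to a constant.
- Second, cancelling common factors does not remove the obstacle. Theorem 4.1 gives a linear gap for the intermediate entries of rational elimination on dense symmetric positive definite (SPD) matrices. Theorem 4.2 gives a linear gap for the rational factors under arbitrary permutations, by a randomized reduction to dense matrices with long entries.
- Third, REF Cholesky behaves differently. For IPGE on SPD matrices, the best symmetric ordering can be approximated within a factor $14\sqrt n$ (Theorem 5.1).

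The main construction is an integer matrix that is block diagonal in four different ways modulo four primes. Each block structure tests one kind of local condition on the eliminated rows and columns, and failed tests force prime powers into the current pivot. An expander ensures that many tests must fail at the same moment.

Section 2 collects the background and a scheduling lemma shared by all the reductions. Sections 3 and 4 treat integer-preserving and rational arithmetic, respectively. Section 5 presents the rule for SPD matrices, and section 6 concludes.

## 2. Preliminaries

Subsection 2.1 defines the quantities to be minimized. Subsection 2.2 records three matrix facts, and subsection 2.3 introduces the scheduling problem. Logarithms are to base 2.

**2.1. Orderings and bit lengths.** Let $A\in\mathbb Z^{n\times n}$ be nonsingular. Write $A[R,C]$ for the submatrix with rows $R$ and columns $C$, and $A/(R,C)$ for its Schur complement in $A$. The $0\times0$ matrix is nonsingular with determinant 1.

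An *ordering* is a pair of permutation matrices $(P,Q)$ for which all leading principal minors $\rho^1,\dots,\rho^n$ of $PAQ$ are nonzero; we set $\rho^0=1$. It is *symmetric* if $Q=P^T$. Let $R_k$ and $C_k$ be its first $k$ rows and columns, so that $\rho^k=\pm\det A[R_k,C_k]$.

After $k$ steps, rational Gaussian elimination holds $A/(R_k,C_k)$. The pivot rows of these matrices form the rational factor $U$, whose diagonal entries are $\rho^k/\rho^{k-1}$. IPGE instead holds $\rho^k\cdot A/(R_k,C_k)$, whose entries are minors of $A$ [4, 6]. Its pivots are the $\rho^k$, and its pivot columns and rows form the REF factors [7].

The length of an integer $z$ is $\lceil\log(|z|+1)\rceil$. The length of a rational number is the total length of its numerator and denominator in lowest terms.

**Definition 2.1.** For a given ordering, $\beta$ is the greatest length of an entry of $\rho^k\cdot A/(R_k,C_k)$ over $0\le k<n$. Likewise, $\tilde\beta$ is the greatest length of an entry of $A/(R_k,C_k)$.

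Both are computable in polynomial time, and $\tilde\beta\le2\beta$. Let $\sigma=\max|a_{i,j}|$, and suppose each row has at most $\gamma$ nonzeros. Then Hadamard's inequality gives, for every ordering,

$$\beta\le n\log(\sigma\sqrt\gamma)+1;\tag{1}$$

see [14, Theorem 4.2]. A simple example shows that the smallest-pivot rule can needlessly reach this order of magnitude. Take the direct sum of $m$ copies of

$$\begin{bmatrix}1&0&1\\2&3&0\\3&5&0\end{bmatrix}$$

and move all third columns to the end. The smallest nonzero pivots lie in rows 1 and 2 of each copy, giving $|\rho^{2m}|=3^m$. Choosing rows 2 and 3 instead gives $\beta=O(1)$.

**2.2. Three matrix facts.** Let $M$ be a matrix over a field that is block diagonal up to row and column permutations. Given $(R,C)$, call a block *regular* if its part in rows $R$ and columns $C$ is square and nonsingular.

**Lemma 2.2.** *If $M[R,C]$ is square with nullity $t$, then at most $2t$ blocks are irregular.*

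*Proof.* The quantity (rows) + (columns) − 2(rank) is additive over blocks. It is zero for a regular block, at least 1 for an irregular block, and $2t$ in total. □

The next lemma is a form of the Woodbury identity. Subscripts select rows, and bars denote complements.

**Lemma 2.3.** *Let $A=M+XHY^T$ with $M[R,C]$ nonsingular, and put $T=Y_C^TM[R,C]^{-1}X_R$. Then*

$$\det A[R,C]=\det M[R,C]\,\det(I+HT).\tag{2}$$

*If this number is nonzero, then*

$$A/(R,C)=M/(R,C)+\hat X(I+HT)^{-1}H\hat Y^T,\tag{3}$$

*where $\hat X=X_{\bar R}-M[\bar R,C]M[R,C]^{-1}X_R$ and $\hat Y^T=Y_{\bar C}^T-Y_C^TM[R,C]^{-1}M[R,\bar C]$.*

*Proof.* In $\begin{bmatrix}M&XH\\Y^T&-I\end{bmatrix}$, eliminate $-I$ and $(R,C)$ in the two possible orders. □

We call $T$ the *transfer*. If $M$ is block diagonal, then $T$ is a sum with one contribution per block.

**Lemma 2.4.** *Divide the rows and columns of $A$ into successive stages, each with $O(1)$ rows and equally many columns. Suppose that at every stage boundary, including the initial one, the rows $R$ and columns $C$ used so far satisfy $\det A[R,C]=\pm1$, and the entries of $A/(R,C)$ have length $O(b)$, where $b\ge1$. Then any column order that follows the stages extends to an ordering with $\beta=O(b)$. If these Schur complements also have $O(1)$ nonzeros per row and column, then the REF factors have $O(n)$ nonzero entries.*

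*Proof.* Let $S=A/(R,C)$ at a boundary. The submatrix of $S$ belonging to the next stage has determinant $\pm1$, so its rows can be ordered to make its leading minors nonzero. Each IPGE entry during that stage is, up to sign, a minor of $S$ of bounded order. A pivot column in the stage can be nonzero in row $i$ only if row $i$ of $S$ has a nonzero in one of the stage's columns. Pivot rows are handled in the same way. □

**2.3. A scheduling problem.** We use two published results.

The first is a form of the PCP theorem [3] due to Feige [8, Proposition 2.1.2]. Consider 3-CNF formulas $\Phi$ on $N$ variables in which each clause has three distinct variables and each variable lies in five clauses. For some constant $\eta>0$, it is NP-hard to distinguish satisfiable formulas from *far* formulas, for which every assignment falsifies at least $\eta N$ clauses. We may assume that $N$ is large.

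The second is an expander construction [1]. For fixed even $d\ge4$ and all large $N$, one can construct in polynomial time a $d$-regular graph on $N$ vertices whose nontrivial eigenvalues are at most $3\sqrt d$ in absolute value. Put $\delta=\eta/20$, fix $d\ge16/\delta^2$, and place this graph on the variables. By the expander mixing lemma, any two disjoint sets of at least $\delta N$ variables are joined by at least $\delta N(d\delta-3\sqrt d)\ge\delta N$ edges.

A *configuration* gives each variable one of five states: *empty, true, false, done,* or *broken*. There are two kinds of constraints, each forbidding one joint state.

- For each clause, a *clause constraint* forbids its three variables from all having their falsifying truth values.
- For each ordered adjacent pair $(u,v)$, a *link constraint* forbids $u$ being empty while $v$ is done.

Each variable lies in at most $\Delta=5+2d$ constraints. A *conflict* is a broken variable or a violated constraint. A *schedule* is a sequence of configurations from all-empty to all-done in which each step changes at most two variables.

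If $\Phi$ is satisfiable, the following *canonical schedule* has no conflicts. First give the variables their satisfying values one at a time, and then make them done one at a time.

**Lemma 2.5.** *If $\Phi$ is far, then every schedule has $\Omega(N)$ steps at which there are at least $\delta N/2$ conflicts and at least $\delta N/2$ empty variables.*

*Proof.* Consider the last configuration with at least $\delta N$ empty variables. It has fewer than $\delta N+2$ of them. We claim that it has at least $\delta N$ conflicts.

This is immediate if at least $\delta N$ variables are broken. It follows from expansion if at least $\delta N$ are done. Otherwise, all but at most $3\delta N+2$ variables have truth values. Extend these to a full assignment, which falsifies at least $20\delta N$ clauses. At least $20\delta N-5(3\delta N+2)\ge\delta N$ of those clauses involve only variables that already had truth values. This proves the claim.

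A step changes the number of conflicts by at most $2(\Delta+1)$ and the number of empty variables by at most 2. The initial configuration has no conflicts. Hence the preceding $\lfloor\delta N/(4\Delta+4)\rfloor$ configurations exist and have both required properties. □

All implied constants below are absolute, since $\eta$ and $\Delta$ are.

## 3. Pivoting in integer-preserving arithmetic

This section proves the main result. Subsection 3.1 builds the matrix, and subsections 3.2 and 3.3 analyze satisfiable and far formulas, respectively.

**Theorem 3.1.** *There are constants $K,\varepsilon>0$ with the following property. Consider matrices $A\in\mathbb Z^{n\times n}$ with $\det A=\pm1$, entries of magnitude at most $K$, and at most $K$ nonzeros per row and column. It is NP-hard to distinguish these two cases:*

1. *Some ordering with $Q=I$ has $\beta\le K$, and its REF factors have at most $Kn$ nonzero entries.*
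2. *Every ordering $(P,Q)$ has at least $\varepsilon n$ pivots of length at least $\varepsilon n$.*

Since $\beta$ can be evaluated in polynomial time, the following is immediate.

**Corollary 3.2.** *Unless P = NP, no polynomial-time algorithm finds an ordering whose $\beta$ is within a factor $o(n)$ of the minimum, with $Q$ either prescribed or free. The same holds for the total length of the nonzero entries of the REF factors.*

By (1), every ordering of these matrices has $\beta=O(n)$. The gap for $\beta$ is therefore optimal up to a constant.

**3.1. Construction.** An *occurrence* $o$ is a constraint together with one of its variables. Give each occurrence two rows and two columns, labeled $(o,1)$ and $(o,2)$. Thus $n=\Theta(N)$. The basic block is

$$D=\begin{bmatrix}1&2\\1&3\end{bmatrix},\qquad D^{-1}=\begin{bmatrix}3&-2\\-1&1\end{bmatrix}.$$

Given $(R,C)$, let $R_o,C_o\subseteq\{1,2\}$ record the selected rows and columns of $o$. Four positions represent states, and in each of them $\det D[R_o,C_o]=1$. For vectors $x,y\in\mathbb Z^2$, the table also lists $\varphi=y_{C_o}^TD[R_o,C_o]^{-1}x_{R_o}$.

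| State | $R_o$ | $C_o$ | $\varphi$ |
|---|---|---|---|
| empty | $\emptyset$ | $\emptyset$ | $0$ |
| true | $\{1\}$ | $\{1\}$ | $y_1x_1$ |
| false | $\{2\}$ | $\{1\}$ | $y_1x_2$ |
| done | $\{1,2\}$ | $\{1,2\}$ | $y^TD^{-1}x$ |

A variable has one of these states if all its occurrences do, and it is broken otherwise. This assigns a configuration to each $(R,C)$.

Direct substitution shows that the following choices make $\varphi$ the 0–1 indicator of the stated condition on these four states.

| Condition | $x^T$ | $y^T$ |
|---|---|---|
| true | $(1,0)$ | $(1,3)$ |
| false | $(0,1)$ | $(1,2)$ |
| done | $(0,1)$ | $(0,1)$ |
| not empty | $(1,1)$ | $(1,0)$ |

*Constraint blocks.* For a constraint $c$ on $r$ variables, set

$$B_c=I_r\otimes D+X_cH_cY_c^T.$$

Here $X_c$ and $Y_c$ are $2r\times r$ block diagonal matrices holding one vector $x$ and one vector $y$, respectively, for each occurrence. A clause constraint uses the indicators of its three falsifying values. A link constraint $(u,v)$ uses "not empty" for $u$ and "done" for $v$. The matrices $H_c$ in the two cases are

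$$-30\begin{bmatrix}0&1&0\\0&0&1\\1&0&0\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}0&30\\-30&-900\end{bmatrix}.$$

Suppose that no variable of $c$ is broken. By (2), the determinant of the selected part of $B_c$ is $1-30^3\varphi_1\varphi_2\varphi_3$ or $1-30^2(1-\varphi_1)\varphi_2$, respectively. Therefore

$$\det B_c[R,C]=\begin{cases}1-30^r\equiv0\pmod{29}&\text{if $c$ is violated,}\\1&\text{otherwise.}\end{cases}\tag{4}$$

Let $B$ be the direct sum of the $B_c$. Note that $B\equiv I\otimes D\pmod{30}$.

*Row mixing.* The next factor forces the occurrences of a variable to agree. Define

$$J(a)=\begin{bmatrix}1&a\\0&1\end{bmatrix}\begin{bmatrix}1&0\\-a&1\end{bmatrix}\begin{bmatrix}1&a\\0&1\end{bmatrix}.$$

Then $\det J(a)=1$, $J(0)=I$, and $J(1)=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. Let $G_t(a)$ be the $t\times t$ product of copies of $J(a)$ acting on coordinates $(1,2),(2,3),\dots,(t-1,t)$. Modulo a prime, $G_t(a)$ is the identity if $a\equiv0$. It is a signed permutation matrix of a single $t$-cycle if $a\equiv1$.

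For a variable $v$ with $t$ occurrences, the *row group* $(v,i)$ consists of the $t$ rows $(o,i)$ of those occurrences. Column groups are defined likewise. Let $G$ act as $G_t(580)$ on each row group $(v,1)$ and as $G_t(696)$ on each row group $(v,2)$. Modulo $(2,3,5,29)$, we have

$$580\equiv(0,1,0,0),\qquad696\equiv(0,0,1,0).$$

Finally, set

$$A=GB.$$

List the column groups in the order $(v_1,1),\dots,(v_N,1),(v_1,2),\dots,(v_N,2)$. The blocks of $G$ and $B$ come from a fixed finite set of unimodular matrices. Hence $A$ is unimodular, with bounded entries and boundedly many nonzeros per row and column.

**3.2. Satisfiable formulas.** Fix a satisfying assignment. For $i\le N$, stage $i$ consists of column group $(v_i,1)$ together with row group $(v_i,1)$ if $v_i$ is true, or row group $(v_i,2)$ if it is false. Stage $N+i$ consists of the remaining row and column groups of $v_i$. The columns are thus used in their given order, and the stage boundaries realize the canonical schedule.

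At a boundary, $R$ is a union of row groups. Consequently,

$$A[R,C]=G[R,R]\,B[R,C],\qquad A/(R,C)=G[\bar R,\bar R]\,\bigl(B/(R,C)\bigr).$$

By (4), $\det A[R,C]=\pm1$. The matrix $B/(R,C)$ is block diagonal, and its nonzero entries are, up to sign, minors of the $B_c$. Hence $A/(R,C)$ has bounded entries and boundedly many nonzeros per row and column. Lemma 2.4 with $b=1$ gives case 1 of Theorem 3.1.

**3.3. Far formulas.** The following lemma applies to every nonzero minor of $A$.

**Lemma 3.3.** *If $A[R,C]$ is nonsingular and its configuration has $\nu$ conflicts, then $|\det A[R,C]|\ge2^{\nu/2}$.*

*Proof.* Let $t_p$ be the nullity of $A[R,C]$ modulo $p$. By the Smith normal form, $p^{t_p}$ divides the determinant. It therefore suffices to prove

$$\nu\le2(t_2+t_3+t_5+t_{29}).\tag{5}$$

Modulo each of 2, 3, and 5, the matrix $A$ is block diagonal up to permutations, with one block for each occurrence $o$. That block has the two columns of $o$ and equals $D$ up to row signs. Its rows are

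$$\begin{aligned}&(o,1),\ (o,2)&&\text{modulo }2,\\&(o',1),\ (o,2)&&\text{modulo }3,\\&(o,1),\ (o',2)&&\text{modulo }5,\end{aligned}$$

where $o\mapsto o'$ permutes the occurrences of each variable in a single cycle.

Suppose that all these blocks are regular for the occurrences of a variable $v$. Let $r_i(o)\in\{0,1\}$ indicate whether row $(o,i)$ lies in $R$. Since the selected parts are square,

$$|C_o|=r_1(o)+r_2(o)=r_1(o')+r_2(o)=r_1(o)+r_2(o').$$

Thus $r_1$ and $r_2$ are constant on the occurrences of $v$. Moreover, $C_o\ne\{2\}$. Otherwise the selected entry of $D$ would be 2 or 3, making a block irregular modulo 2 or 3. All occurrences of $v$ therefore have the same one of the four states, and $v$ is not broken. By Lemma 2.2, at most $2(t_2+t_3+t_5)$ variables are broken.

Modulo 29 we have $A\equiv B$. By (4), every violated constraint has an irregular block, so there are at most $2t_{29}$ of them. This proves (5). □

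Now let $\Phi$ be far and take any ordering. Each step adds one row and one column, so the configurations of the pairs $(R_k,C_k)$ form a schedule. By Lemmas 2.5 and 3.3, $|\rho^k|\ge2^{\delta N/4}$ for $\Omega(N)$ values of $k$. This is case 2, and Theorem 3.1 is proved. □

## 4. Pivoting in rational arithmetic

The prime powers in Lemma 3.3 may cancel from the quotients $\rho^k/\rho^{k-1}$, so rational elimination needs a separate argument. This section proves the two theorems below. Subsection 4.1 describes their common skeleton, and subsections 4.2 and 4.3 complete the proofs.

**Theorem 4.1.** *There are constants $K,\varepsilon>0$ such that, for dense SPD integer matrices with entries of length at most $K\log n$, it is NP-hard to distinguish these two cases:*

1. *Some symmetric ordering has $\tilde\beta\le K\log n$.*
2. *Every ordering has $\tilde\beta\ge\varepsilon n\log n$. Moreover, for every symmetric ordering, the rational factor $U$ has at least $\varepsilon n^2$ entries of length at least $\varepsilon n\log n$.*

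For unsymmetric orderings, Theorem 4.1 concerns only intermediate entries. The next theorem reaches the factors under all orderings.

**Theorem 4.2.** *A randomized polynomial-time algorithm maps $\Phi$ to a dense unimodular $n\times n$ matrix with entries of length $O(b)$, where $n=\Theta(N)$ and $b=n^4$, such that the following hold:*

1. *If $\Phi$ is satisfiable, some ordering has $\beta=O(b)$, and hence $\tilde\beta=O(b)$.*
2. *If $\Phi$ is far, then with probability $1-o(1)$, every ordering has a rational pivot $\rho^k/\rho^{k-1}$ of length $\Omega(nb)$.*

*Thus, unless NP ⊆ BPP, the least possible maximum entry length of the rational LU factors cannot be approximated in polynomial time within a factor $o(n)$.*

Both lower bounds on entry length match (1) up to a constant.

**4.1. A common skeleton.** Give each variable two *literal indices*, one for each truth value. A set of indices defines a configuration: a variable is empty if neither literal index is present, done if both are, and otherwise has the value of the one present.

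For a constraint $c$ on $r$ variables, let $c^+$ be the literal indices present in its forbidden state. Let $c^-$ be the other literal indices of its variables. Both sets have size $r$. A set violates $c$ exactly when it contains $c^+$ and misses $c^-$.

Give $c$ two *labels* $p_c,q_c$, with $r-1$ *spare indices* for each label, and a *pair* of indices $(c,1),(c,2)$. Indices are assigned units on labels as follows.

- Each literal index in $c^-$ has $+1$ on $p_c$, and each in $c^+$ has $+1$ on $q_c$.
- Each spare index has $-1$ on its label.
- The index $(c,1)$ has $-1$ on $p_c$, and $(c,2)$ has $-1$ on $q_c$.

The *balance* of a label in a set of indices is the total of its units over that set.

**Lemma 4.3.** *(a) If $\Phi$ is satisfiable, the indices can be listed in stages of bounded size, each containing one literal index, so that all balances vanish at every boundary and $(c,1)$ always precedes $(c,2)$.*

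*(b) Suppose a set violates $c$ and does not contain $(c,2)$ without $(c,1)$. Then $p_c$ or $q_c$ has a balance of absolute value 1, 2, or 3.*

*Proof.* (a) List the literal indices according to the canonical schedule. Add $(c,1)$ to the stage of the first member of $c^-$, and a spare for $p_c$ to the stage of each other member. Add $(c,2)$ to the stage of the last member of $c^+$, and a spare for $q_c$ to the stage of each other member. Since $c$ is never violated, the first member of $c^-$ precedes the last member of $c^+$.

(b) If $(c,2)$ is absent, the balance of $q_c$ lies between 1 and $r$. Otherwise $(c,1)$ is present, and the balance of $p_c$ lies between $-r$ and $-1$. □

Both constructions use a nonsingular block diagonal matrix $M$ with a $2\times2$ block for each pair and a $1\times1$ block for every other index. Suppose $M[R,C]$ is nonsingular, so that all blocks are regular. Then each single index lies in both $R$ and $C$ or in neither. Each pair block is in one of six positions. We call $(\emptyset,\emptyset)$, $(\{1\},\{1\})$, and the full block *normal*. The other positions are $(\{2\},\{2\})$ and the two off-diagonal entries.

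If instead $M[R,C]$ is square with nullity $t>0$, we *complete* $(R,C)$ by adding all rows and columns of the irregular blocks. By Lemma 2.2, this adds at most $4t$ rows and equally many columns, and it changes the states of at most $2t$ variables. The resulting submatrix of $M$ is nonsingular.

In this section, the configuration of $(R,C)$ is the one defined by $R$. Every ordering again gives a schedule, and no variable is ever broken.

**4.2. Proof of Theorem 4.1.** Take the labels $p_c,q_c$, together with one further number $z_c$ per constraint, to be distinct primes in $(N,N^2]$. The matrix will be

$$A=M+ww^T$$

with $M$ SPD. Put $h=1+w_C^TM[R,C]^{-1}w_R$, which is one plus the transfer.

A single index can contribute any positive fraction $a/a'$ to $h$: take $w_i=a$ and $m_{i,i}=aa'$. Let a literal index contribute the sum of the reciprocals of the labels on which it has a unit. Let a spare index for the label $p$ contribute $1-1/p$.

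For the pair of $c$, drop subscripts and let $\mu=p^2q^2z$. By the Chinese remainder theorem, choose a symmetric integer matrix $\begin{bmatrix}m_1&m_0\\m_0&m_2\end{bmatrix}$ congruent to

$$\begin{bmatrix}-p&0\\0&1\end{bmatrix}\bmod p^2,\qquad\begin{bmatrix}1&0\\0&-q\end{bmatrix}\bmod q^2,\qquad\begin{bmatrix}1&1\\1&0\end{bmatrix}\bmod z,$$

with $0<m_0<\mu<m_1,m_2\le2\mu$. This matrix is SPD; denote its determinant by $e$. Let $g$ be the largest divisor of $m_0m_1m_2e$ coprime to $\mu$. Choose $1\le\kappa\le g\mu$ with $g\mid\kappa$ and $\kappa\equiv1\pmod\mu$, and set both entries of $w$ on the pair equal to $\kappa$.

All these numbers are $N^{O(1)}$. Since $g\mid\kappa$, only $p,q,z$ can occur in the denominators of the pair's contributions. The congruences give the following table.

| Position | Contribution to $h$ | Property |
|---|---|---|
| $(\{1\},\{1\})$ | $\kappa^2/m_1$ | $\equiv-1/p\pmod{\mathbb Z}$ |
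| full | $\kappa^2(m_1+m_2-2m_0)/e$ | $\equiv-1/p-1/q\pmod{\mathbb Z}$ |
| $(\{2\},\{2\})$ | $\kappa^2/m_2$ | $z$ divides the denominator |
| off-diagonal | $\kappa^2/m_0$ | $p^2$ divides the denominator |

For the second line, note that $e\equiv-p\pmod{p^2}$, $e\equiv-q\pmod{q^2}$, and $e\equiv-1\pmod z$, while $m_1+m_2-2m_0\equiv1\pmod{pq}$.

*Satisfiable formulas.* Use the symmetric ordering given by Lemma 4.3(a). At each boundary, all pairs are normal and all balances vanish, so $h$ is an integer. Between boundaries, $h$ differs from an integer by $O(1)$ fractions of length $O(\log n)$. Also $1\le h\le N^{O(1)}$. Hence $h$ always has length $O(\log n)$.

The entries of $M/(R,R)$ and of the reduced vector $\hat w$ in (3) each depend on one block, so they too have length $O(\log n)$. Equation (3) now gives $\tilde\beta=O(\log n)$.

*Far formulas.* Suppose $M[R,C]$ is nonsingular and $c$ is violated. We claim that one of $p_c,q_c,z_c$ divides the denominator of $h$. If the pair is not normal, its contribution has $z_c$ or $p_c^2$ in its denominator, and no other contribution does. If the pair is normal, then for each of its labels $p$, the difference between $h$ and (balance of $p$)$/p$ has denominator coprime to $p$. The claim then follows from Lemma 4.3(b). Consequently, $\nu$ violated constraints force the denominator of $h$ to be at least $N^\nu$.

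Take any ordering and a step $k$ supplied by Lemma 2.5. Since $A-M$ has rank one, $M[R_k,C_k]$ has nullity at most one. Complete $(R_k,C_k)$ to $(R,C)$ if necessary. There remain $\Omega(N)$ violated constraints and some empty variable, with literal indices $i,j$, say.

The denominator of $h$ has length $\Omega(n\log n)$, and in particular $h\ne0$. By (2) and (3), the matrix $A/(R,C)$ exists and its $(i,j)$ entry is $w_iw_j/h$, which has length $\Omega(n\log n)$. By the quotient property of Schur complements, this entry is a ratio of two minors of $A/(R_k,C_k)$ of order at most 5. Hence some entry of $A/(R_k,C_k)$ has length $\Omega(n\log n)$.

For a symmetric ordering, no completion is needed. Let $i$ be the next pivot index. For every literal index $j\ne i$ of an empty variable, row $k+1$ of $U$ contains $\hat w_iw_j/h$. Here $\hat w_i$ is one of $w_i$, $\kappa(1-m_0/m_1)$, and $\kappa(1-m_0/m_2)$, so it is nonzero and has length $O(\log n)$. Lemma 2.5 supplies $\Omega(n)$ such rows, each with $\Omega(n)$ such entries. □

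**4.3. Proof of Theorem 4.2.** We now replace the rank-one term by a generic matrix. The following lemma is proved in Appendix A.

**Lemma 4.4.** *Let $M\in\mathbb Q^{k\times k}$ and $X,Y\in\mathbb Q^{k\times m}$, and let $H$ be an $m\times m$ matrix of independent indeterminates. If $F=\det(M+XHY^T)$ is nonzero, then its degree is*

$$t=\operatorname{rank}\begin{bmatrix}M&X\\Y^T&0\end{bmatrix}-k.\tag{6}$$

*Moreover, $t$ is at least the nullity of $M$, and $F$ is irreducible over $\mathbb Q$ if $t>0$.*

*Construction.* Let the labels index the rows and columns of $H$, and write $e_a$ for the unit vector of label $a$. Set $A(H)=M+XHY^T$, where $X$ and $Y$ have rows $x_i^T$ and $y_i^T$. A single index has $m_{i,i}=1$ and contributes $y_ix_i^T$ to the transfer $T$. Choose these vectors as follows.

- A literal index contributes $uu^T$, where $u$ is the sum of the $e_a$ over the labels on which it has a unit.
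- For each literal index and each ordered pair $a\ne a'$ of its labels, a new single index contributes $-e_ae_{a'}^T$. Call these its *cancelling indices*.
- A spare index for $a$ contributes $-e_ae_a^T$.

The pair with labels $p,q$ has block $\begin{bmatrix}1&2\\2&5\end{bmatrix}$ and vectors $x_1=e_p$, $x_2=2e_p+e_q$, and $y_i=-x_i$. In its normal positions it contributes $0$, $-e_pe_p^T$, and $-e_pe_p^T-e_qe_q^T$. In each other position, its contribution has an entry $-1/5$ or $-1/2$ in rows and columns $\{p,q\}$. All other blocks contribute integers there.

*Satisfiable formulas.* Use the stages of Lemma 4.3(a), placing cancelling indices with their literal index. At every boundary, $T=0$ and $\det M[R,R]=1$. By (2) and (3), the leading minor is 1 and the Schur complement is $M/(R,R)+\hat XH\hat Y^T$. Each row of $\hat X$ and $\hat Y$ has boundedly many nonzeros, all bounded integers. Lemma 2.4 therefore gives $\beta=O(b)$ for every integer matrix $H$ with entries of length $O(b)$.

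For any formula, the full index set also has $T=0$, so $\det A(H)=1$.

*Far formulas.* Suppose $M[R,C]$ is nonsingular. For every violated constraint $c$, the transfer $T$ has a nonzero in rows and columns $\{p_c,q_c\}$. Indeed, if the pair is normal, the two diagonal entries are the balances and Lemma 4.3(b) applies. Otherwise, one of the four entries is not an integer.

Also, $T$ has $O(1)$ nonzeros per row and column. Repeatedly choose a nonzero entry and delete all rows that have a nonzero in its column. Each round deletes $O(1)$ nonzeros, and the chosen entries form the diagonal of a triangular submatrix. Hence $\nu$ violated constraints imply $\operatorname{rank}T=\Omega(\nu)$.

Consider any ordering of $A(H)$, with leading minors $F_0=1,F_1,\dots,F_n$. Choose $k$ by Lemma 2.5 and put $t=\deg F_k$. By Lemma 4.4, $M[R_k,C_k]$ has nullity at most $t$. Completing $(R_k,C_k)$ therefore leaves $\nu\ge\delta N/2-2\Delta t$ violated constraints. It raises the right side of (6) by at most $4t$, and afterward that side equals $\operatorname{rank}T$. Thus $5t\ge\Omega(\nu)$, which forces $t=\Omega(n)$.

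Let $j\ge1$ be the first index for which $F_j$ is a scalar multiple of $F_k$. By Lemma 4.4, $F_j$ is irreducible and $F_{j-1}$ is constant or irreducible. They are not proportional, so they are coprime. Thus every ordering has two consecutive coprime leading minors with $\deg F_j=\Omega(n)$.

*Specialization.* Substitute $H=H_0+\tau H_1$. This substitution extends to an invertible change of variables in $\mathbb Q[H_0,H_1,\tau]$, so it preserves coprimality. The degree of each minor in $\tau$ is its total degree in $H$.

For a coprime pair of nonzero minors, multiply their resultant in $\tau$ by their two leading coefficients. The product is a nonzero polynomial in $H_0,H_1$ of degree $O(n^2)$. There are at most $16^n$ pairs. Choose the entries of $H_0,H_1$ independently and uniformly from $\{1,\dots,32^n\}$. By the Schwartz–Zippel lemma, none of these products vanishes, with probability $1-o(1)$.

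The minors are now integer polynomials in $\tau$ with coefficients of magnitude $2^{O(n^2)}$. Their resultants have magnitude $2^{O(n^3)}$. Set $\tau=2^b$ with $b=n^4$, and output the resulting matrix, whose entries have length $O(b)$.

Any ordering of this matrix is also an ordering of $A(H)$, so it has a pair $F_j,F_{j-1}$ as above. On the event just described, $|F_j(\tau)|\ge\tau^{\deg F_j}/2$. The greatest common divisor of $F_j(\tau)$ and $F_{j-1}(\tau)$ divides their nonzero resultant. The reduced numerator of $\rho^j/\rho^{j-1}$ therefore has length $b\deg F_j-O(n^3)=\Omega(nb)$ or more. □

## 5. A pivoting rule for REF Cholesky

This section shows that the linear gap of Theorem 4.1 has no counterpart for IPGE with symmetric pivoting on SPD matrices. Subsection 5.1 finds inexpensive splits of an index set, and subsection 5.2 assembles them into an ordering.

**Theorem 5.1.** *Let $A\in\mathbb Z^{n\times n}$ be SPD, and let $\beta^*$ be the least $\beta$ over its symmetric orderings. A deterministic polynomial-time algorithm finds a symmetric ordering with $\beta\le14\sqrt n\,\beta^*$.*

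Put $f(S)=\log\det A[S,S]$. This function is submodular by Koteljanskii's inequality [11, section 7.8]. It is nonnegative because the principal minors are positive integers. Hence

$$f(S\cup S')\le f(S)+f(S'),\qquad f(S\cap S')\le f(S)+f(S').\tag{7}$$

Each principal Schur complement is SPD with diagonal entries at most $\sigma$, so all its entries have magnitude at most $\sigma$. Every symmetric ordering therefore satisfies

$$\max\{\log\sigma,\ \max_kf(R_k)\}\le\beta\le\max_kf(R_k)+\log\sigma+1.\tag{8}$$

We also use a standard optimization result. If the values of a submodular function can be computed to any precision in polynomial time, then it can be minimized to any fixed additive error in polynomial time. One minimizes its convex Lovász extension over the unit cube and takes the best level set [15], [9, section 4.3].

**5.1. Splitting an index set.** The next lemma adapts the submodular sparsest-cut method of Svitkina and Fleischer [20]. It replaces their random signs by rows of a Hadamard matrix.

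**Lemma 5.2.** *Given $\beta^*$ and $W\subseteq\{1,\dots,n\}$ with $|W|\ge2$, one can find in polynomial time a set $X\subseteq\{1,\dots,n\}$ such that $W\cap X$ and $W\setminus X$ are nonempty and*

$$f(X)\le\frac{6\beta^*}{\sqrt{|W|}}\min\{|W\cap X|,|W\setminus X|\}.$$

*Proof.* Let $m$ be the largest power of two not exceeding $|W|$, and choose $W'\subseteq W$ of size $m$. Index the columns of the Sylvester–Hadamard matrix of order $m$ by $W'$. Let $s$ range over its nonconstant rows and their negatives. Each such vector sums to zero. Write $s(X)$ for its sum over $X\cap W'$, and define the submodular function

$$g_s(X)=f(X)-\frac{4\beta^*}{\sqrt m}\,s(X).$$

Some prefix $S$ of an optimal ordering contains exactly half of $W'$, and $f(S)\le\beta^*$ by (8). Its $\pm1$ indicator vector $\chi$ on $W'$ is orthogonal to the constant row. By Parseval's identity, some $s$ has $s^T\chi\ge\sqrt m$. Since $s^T\chi=2s(S)$, we obtain $g_s(S)\le-\beta^*\le-1$.

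Minimizing all the $g_s$ to small additive error thus yields $s$ and $X$ with $g_s(X)<0$. Since $f\ge0$ and $s$ sums to zero,

$$0<s(X)\le\min\{|W'\cap X|,|W'\setminus X|\}.$$

The lemma follows from $g_s(X)<0$, $m>|W|/2$, and $4\sqrt2<6$. □

**5.2. The ordering.** Algorithm 1 applies these splits recursively, in the manner of graph layout algorithms [13]. Every split uses the original function $f$, which prevents the losses from multiplying.

---

**Algorithm 1** $\text{Order}(W)$

1. If $|W|=1$, return its element.
2. Find $X$ by Lemma 5.2.
3. Return $\text{Order}(W\cap X)$ followed by $\text{Order}(W\setminus X)$.

---

*Proof of Theorem 5.1.* By (1), $\beta^*$ is one of polynomially many positive integers. Run $\text{Order}(\{1,\dots,n\})$ with each candidate value, abandon any run in which a split fails, and return the best ordering found. It suffices to analyze the run with the correct value.

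Fix $0<k<n$. Let $W_1\supset\dots\supset W_t$ be the recursive calls from the root to the call that separates positions $k$ and $k+1$. Let $X_1,\dots,X_t$ be their splitting sets. Define $Z_t=X_t$ and, for $i<t$,

$$Z_i=\begin{cases}X_i\cap Z_{i+1}&\text{if }W_{i+1}=W_i\cap X_i,\\X_i\cup Z_{i+1}&\text{if }W_{i+1}=W_i\setminus X_i.\end{cases}$$

In the first case, $W_i\setminus X_i$ lies after position $k$. In the second, $W_i\cap X_i$ lies within $R_k$. Downward induction therefore gives $Z_i\cap W_i=R_k\cap W_i$, so $Z_1=R_k$.

Put $n_i=|W_i|$ and $n_{t+1}=0$. The smaller side of the $i$th split has at most $n_i-n_{i+1}$ elements. By (7) and Lemma 5.2,

$$f(R_k)\le\sum_{i=1}^tf(X_i)\le6\beta^*\sum_{i=1}^t\frac{n_i-n_{i+1}}{\sqrt{n_i}}\le12\beta^*\sum_{i=1}^t\left(\sqrt{n_i}-\sqrt{n_{i+1}}\right)=12\sqrt n\,\beta^*.$$

Also $f(R_n)=\log\det A\le\beta^*$ and $\log\sigma+1\le2\beta^*$. Inequality (8) now gives $\beta\le14\sqrt n\,\beta^*$. □

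## 6. Conclusion

This paper settles the worst-case approximability of pivoting for entry length in IPGE on matrices with bounded entries and bounded row and column counts. Unless P = NP, every polynomial-time rule sometimes produces entries of the order of Hadamard's bound when row pivoting could have kept them bounded. Linear gaps persist for reduced fractions on dense matrices. In contrast, symmetric pivoting for REF Cholesky admits an $O(\sqrt n)$ approximation.

The reductions have large constants. They do not predict the behavior of heuristics on typical linear programming bases, and they do not restrict solvers that avoid exact factors. Two questions remain: whether the rational gaps hold with boundedly many nonzeros per row and column, and whether the factor $\sqrt n$ in Theorem 5.1 can be reduced.

## Appendix A. Proof of Lemma 4.4

Let $a$ and $a'$ be the ranks of $X$ and $Y$. Apply invertible constant row and column operations, together with an invertible linear change of the entries of $H$. We may then assume that $X$ and $Y$ consist of leading identity blocks of orders $a$ and $a'$, with zeros elsewhere. The leading $a\times a'$ block of $M+XHY^T$ now consists of independent indeterminates plus constants, and all other entries are constant.

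Let $s$ be the rank of the trailing $(k-a)\times(k-a')$ block. The bordered matrix in (6) has rank $a+a'+s$, so $t=a+a'+s-k$.

Eliminate a nonsingular $s\times s$ submatrix of the trailing block. The rest of that block becomes zero, and all other entries change by constants. There remain $k-a-s$ constant rows supported on the first $a'$ columns, and $k-a'-s$ constant columns supported on the first $a$ rows. Both families are linearly independent because $F\ne0$.

Change bases among the first $a'$ columns and the first $a$ rows so that these constant rows and columns become unit vectors. Expanding the determinant along them leaves a square matrix of order $a-(k-a'-s)=t$. Its entries are independent linear forms in $H$ plus constants.

Thus, after an invertible affine change of variables, $F$ is a nonzero constant times the generic $t\times t$ determinant. That polynomial has degree $t$ and is irreducible if $t>0$. Finally, by multilinearity of the determinant, every term of $F$ has degree at least the nullity of $M$. □
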